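# Detection of convex signals in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ uniform points of $[0,1]^d$ carries a noisy label telling whether it lies in an unknown convex set. In fixed dimension, the smallest detectable volume is of order $(\ln n)/n$. We determine how this separation rate depends on $d$, up to powers of $\ln d$ in the exponent. The rate is $n^{-1/2+o(1)}$, as if the set had no structure, until $\ln n$ reaches about $d^{1/3}$. Beyond that point it is $n^{-1+o(1)}$, but the fixed-dimensional rate sets in only when $n$ is about doubly exponential in $d$. We also measure the value of prior information on the location. If the set contains a known face of the cube of codimension $k\ge2$, the rate is $e^{\Lambda}(\ln n)/n$ to the same precision, where
$$\Lambda=\min\{\ln n,\ (d\ln n)^{1/4},\ \sqrt k,\ k/\ln\ln n\}.$$
For $k=1$ it is $1/n$ in every dimension.

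**Résumé.** On détermine, à des puissances de $\ln d$ près dans l'exposant, le volume minimal permettant de détecter un convexe de $[0,1]^d$ à partir de $n$ étiquettes bruitées. Ce volume passe de $n^{-1/2+o(1)}$ à $n^{-1+o(1)}$ lorsque $\ln n$ franchit environ $d^{1/3}$. On quantifie aussi le gain obtenu lorsque le convexe contient une face connue du cube.

## 1. Introduction

### 1.1. The detection problem

Consider the model
$$Y_i=\mathbb 1(X_i\in G)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
The design points $X_i$ are i.i.d. uniform in $[0,1]^d$, and $G\subseteq[0,1]^d$ is an unknown convex set. The noise terms are i.i.d., independent of the design, and satisfy $\mathbb E e^{u\xi_1}\le e^{\sigma^2u^2/2}$ for all real $u$. The goal is to decide whether $G$ is empty.

For $d=1$, Brunel [5] showed that the shortest detectable segment has length of order $(\ln n)/n$, and that this drops to $1/n$ if the segment is known to contain the origin. That study was meant as a guide to convex bodies. It notes that, for $d\ge2$, a known point does not remove the logarithm from the estimation rate for polytopes obtained in [4]. It predicts that a known facet of the cube brings the separation rate down to $1/n$. Scan tests for intervals and other shapes are studied in [2, 3, 6], in fixed dimension. They are compared with the test based on the sum of all observations in [1].

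In Model (1), the sum $\sum_iY_i$ detects every measurable set of volume much larger than $n^{-1/2}$. A scan over ellipsoids detects convex sets of volume of order $(\ln n)/n$ when $d$ is fixed. However, John's theorem only guarantees an inscribed ellipsoid of relative volume $d^{-\Theta(d)}$, so this argument improves on the sum only when $\ln n$ is of order $d\ln d$. From what sample size does convexity really help? And what is gained from location information that lies between a known vertex and a known facet? We express the latter as follows, for $1\le k\le d$.

**Assumption 1.** $G$ contains the face $F_k=[0,1]^{d-k}\times\{0\}^k$.

The closest results in growing dimension concern learning. Klivans, O'Donnell and Servedio [12] showed by Hermite approximation that convex sets can be learned under the Gaussian measure, to constant accuracy, from $d^{O(\sqrt d)}$ labels, and they proved that $2^{\Omega(\sqrt d)}$ are needed. Similar lower bounds hold for learning from uniform points in a body [10] and for testing convexity [7]. De, Nadimpalli and Servedio [8] detect convex truncation of a Gaussian law from $O(d)$ observations. There, all observations come from the set, whereas in (1) only a vanishing and unidentified fraction does. These results do not give the separation rate in (1). Its transition turns out to occur at $\ln n\approx d^{1/3}$, well below the scale $\sqrt d$ of learning.

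Our proofs borrow several ideas. The upper bound combines the concavity argument in Knothe's proof of the Brunn–Minkowski inequality [13] with Hermite truncation as in [12], applied here to a transport map instead of an indicator. The lower bound uses a variant of Nazarov's random polytope [14]. The comparison of its labels with independent labels comes from [7], and our Poisson thresholds are modelled on the representation of max-stable processes [11].

### 1.2. Definitions and notation

Throughout, $d\ge2$ and $|G|$ is the volume of $G$. Let $\mathcal K$ be the class of compact convex subsets of $[0,1]^d$, and let $\mathcal K_k$ be the subclass satisfying Assumption 1. Thus $\mathcal K_1\subseteq\dots\subseteq\mathcal K_d\subseteq\mathcal K$. For a test $\tau\in\{0,1\}$ and a class $\mathcal C$, let
$$\gamma_n(\tau,\mathcal C,h)=\mathbb P_\emptyset[\tau=1]+\sup_{G\in\mathcal C,\ |G|\ge h}\mathbb P_G[\tau=0].$$
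The *separation rate* is
$$h_n(\mathcal C)=\inf\{h>0:\ \gamma_n(\tau,\mathcal C,h)\le1/2\text{ for some test }\tau\}.$$
An empty supremum is zero, so $h_n(\mathcal C)\le1$.

We write $\mathcal H(p)=-\int p\ln p$ for the entropy of a density, or of a random vector with that density. Total variation distance is $\mathrm{TV}$, and $\mathbb B$ is the Euclidean unit ball. The positive constants $c,C,n_0$ are universal, and $c_\sigma,C_\sigma$ depend on $\sigma$ only. They may change from line to line. None depends on $d$ or $k$.

### 1.3. Outline and contributions

Section 2 gives the geometric result behind our test: every convex body carries a distribution of large entropy that has a short approximate description (Theorem 1). Section 3 derives upper bounds (Theorem 2) and confirms the prediction of [5] on a known facet, uniformly in $d$ (Theorem 3). It then gives lower bounds (Theorem 4). The main conclusions are the formula stated in the abstract (Theorem 5) and the transition at $d^{1/3}$ (Corollary 2). Section 4 is a discussion, and Section 5 contains the proofs.

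## 2. Approximation of a convex body

A scan test needs a short list of templates. Polytopes are expensive: to a fixed relative error, the ball needs exponentially many facets and the cube exponentially many vertices [9].

We instead write the uniform law on $G$ as the image of a Gaussian vector under a triangular map, and average that map over a small Gaussian perturbation of its argument. By convexity, the averaged map still takes values in $G$. It loses little entropy, and it is close to a polynomial of low degree.

**Theorem 1.** *Let $n\ge2$ and $0<t\le1/2$. Consider either of the cases*
$$\mathcal C=\mathcal K,\quad a=\min\{td,\ t^2d+t\sqrt{d\ln n}\};\qquad\qquad \mathcal C=\mathcal K_k,\quad a=tk\ln d. \tag{2}$$
*There is a finite family $\mathcal Q$ of probability densities on $\mathbb R^d$, with*
$$\ln\#\mathcal Q\le \exp(Ct^{-1}\ln^2d)+Cd^2\ln n,$$
*that has the following property. For every $G\in\mathcal C$ with $|G|\ge1/n$, there are a density $p$ supported in $G$ and a density $q\in\mathcal Q$ such that*
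$$\mathcal H(p)\ge\ln|G|-C(1+a),\qquad \mathrm{TV}(p,q)\le1/4.$$

The entropy loss $td$ holds for any convex body. Its improvement for bodies of large volume produces the exponent $1/3$. In the second case, the known face is used to restore the entropy lost in the $d-k$ directions parallel to it.

## 3. Detection of a convex body

### 3.1. A scan test

The sum $\sum_iY_i$ has mean $n|G|$ and variance at most $n(1+\sigma^2)$. Comparing it with $nh/2$ and using Chebyshev's inequality gives
$$h_n(\mathcal K)\le4\sqrt{(1+\sigma^2)/n}. \tag{3}$$

To exploit convexity, let $A=C(1+a)$ be the entropy loss in Theorem 1 and set $v=he^{-2A-1}$. Our test rejects $G=\emptyset$ when
$$\max_{q\in\mathcal Q}\ \sum_{i=1}^nY_i\min\{vq(X_i),1\}\ \ge\ nv/8.$$

**Theorem 2.** *In both cases of (2),*
$$h_n(\mathcal C)\le\frac{C_\sigma}{n}\,e^{Ca}\left(e^{Ct^{-1}\ln^2d}+d^2\ln n\right).$$

Optimizing over $t$ gives explicit bounds.

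**Corollary 1.** *For $n\ge16$,*
$$h_n(\mathcal K_k)\le C_\sigma\frac{\ln n}{n}\exp\left(C\min\Big\{(d\ln n)^{1/4}\ln d,\ \ \sqrt k\,\ln^2d,\ \ \ln^2d+\frac{k\ln^3d}{\ln\ln n}\Big\}\right).$$
*The same bound with $k=d$ holds for $\mathcal K$. Moreover, $h_n(\mathcal K)\le C_\sigma d^2(\ln n)/n$ if $\ln\ln n\ge Cd\ln^2d$.*

### 3.2. On the class $\mathcal K_1$

A known facet removes both the logarithm and the effect of the dimension.

**Theorem 3.** *For all $n\geq1$, $\ 1/(2n)\le h_n(\mathcal K_1)\le C_\sigma/n$.*

### 3.3. On the classes $\mathcal K_k$ and $\mathcal K$

Let
$$\Lambda=\min\Big\{\ln n,\ (d\ln n)^{1/4},\ \sqrt k,\ \frac{k}{\ln\ln n}\Big\}.$$

**Theorem 4.** *Let the noise be $\mathcal N(0,\sigma^2)$, and let $2\le k\le d$ and $n\ge n_0$. Then*
$$h_n(\mathcal K_k)\ge c_\sigma e^{c\Lambda}\,\frac{\ln n}{n}. \tag{4}$$
*If $\ln n\le c\min\{d^{1/3},\sqrt k\}$, then also*
$$h_n(\mathcal K_k)\ge\frac{c_\sigma}{\sqrt n}\exp\Big(-\frac{C\ln^4n}{d}\Big). \tag{5}$$

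By (3) and (5), the sum test is optimal up to a constant when $\ln n\le c\min\{d^{1/4},\sqrt k\}$. Combining (4) with Corollary 1 and $h_n\le1$ gives the main result.

**Theorem 5.** *Let the noise be $\mathcal N(0,\sigma^2)$, and let $2\le k\le d$ and $n\ge n_0$. Then*
$$c_\sigma\,e^{c\Lambda}\,\frac{\ln n}{n}\ \le\ h_n(\mathcal K_k)\ \le\ C_\sigma\,e^{C(1+\Lambda)\ln^3d}\,\frac{\ln n}{n}.$$
*The same bounds with $k=d$ hold for $\mathcal K$.*

The next statement follows at once from (3), Theorem 4 and Corollary 1.

**Corollary 2.** *Let the noise be Gaussian with fixed variance, and let $n,d\to\infty$. Then*
$$h_n(\mathcal K)=\begin{cases}n^{-1/2+o(1)}&\text{if }\ \ln n/d^{1/3}\to0,\\[2pt] n^{-1+o(1)}&\text{if }\ \ln n/(d^{1/3}\ln^{4/3}d)\to\infty.\end{cases}$$

## 4. Conclusion and discussion

Table 1 lists the regimes. The symbol $\tilde\Theta$ hides powers of $\ln d$, and factors depending on $\sigma$ are omitted.

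| Range of $\ln n$ | $h_n(\mathcal K)$ |
|---|---|
| at most $cd^{1/4}$ | $n^{-1/2}$ |
| $o(d^{1/3})$ | $n^{-1/2+o(1)}$ |
| from $d^{1/3}$ to $d$ | $n^{-1}\exp\tilde\Theta\big((d\ln n)^{1/4}\big)$ |
| from $d$ to $e^{\sqrt d}$ | $n^{-1}\exp\tilde\Theta(\sqrt d)$ |
| from $e^{\sqrt d}$ to $e^{d}$ | $n^{-1}(\ln n)\exp\tilde\Theta(d/\ln\ln n)$ |
| at least $e^{Cd\ln^2d}$ | between $(\ln n)/n$ and $d^2(\ln n)/n$ |

*Table 1. Separation rates on the class $\mathcal K$ under Gaussian noise.*

The effect of location is easiest to read when $\ln n\asymp d^\alpha$ and $k\asymp d^\beta$, with $\alpha>0$ and $0<\beta\le1$. Theorem 5 then gives
$$\ln\big(nh_n(\mathcal K_k)\big)=d^{\,\min\{\alpha,\ (1+\alpha)/4,\ \beta/2\}+o(1)}.$$
On this scale, a known face of dimension $d/2$ is worth nothing. A known face brings the transition forward only when its codimension is below $d^{2/3}$.

Three questions remain open. We do not know the correct powers of $\ln d$. We do not know whether the sum test stays optimal up to a constant when $\ln n$ lies between $d^{1/4}$ and $d^{1/3}$. Finally, our scan is an exhaustive search, and efficient tests may have different rates.

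## 5. Proofs

### 5.1. Proof of Theorem 1

Let $Z$ be standard Gaussian in $\mathbb R^d$, and write $\mathbb Ef$ for $\mathbb Ef(Z)$. Let $\varphi$ and $\Phi$ be the univariate standard Gaussian density and distribution function, and put $\varphi_i(z)=\varphi(z_i)$.

**Step 1: the Knothe map.** For a uniform point of $G$, let $f_i(\cdot\mid x_1,\dots,x_{i-1})$ be the conditional density of its $i$-th coordinate. Over an interior point of the projection of $G$, this density is carried by an open subinterval of $[0,1]$, on which it is positive and continuous by the Brunn–Minkowski inequality. Define $T_i(z)$ recursively as the quantile of order $\Phi(z_i)$ of $f_i(\cdot\mid T_1(z),\dots,T_{i-1}(z))$.

Then $T$ maps $\mathbb R^d$ into $G$. The function $T_i$ depends only on $z_1,\dots,z_i$, and it is increasing and $C^1$ in $z_i$. The functions $R_i=\partial_iT_i/\varphi_i$ are the reciprocals of the conditional densities at $T(z)$. Hence
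$$\prod_iR_i=|G|,\qquad \mathbb ER_i\le1,$$
the inequality holding because $0\le T_i\le1$. The variables $\ln R_i$ have integrable positive parts and a constant sum, so they are integrable. Put $\ell_i=-\mathbb E\ln R_i$. Then $\ell_i\ge0$ and $\sum_i\ell_i=-\ln|G|\le\ln n$. Since $(\ln r)_+^2\le\min\{r,\ 2(r-1-\ln r)\}$,
$$\mathbb E(\ln R_i)_+^2\le\min\{1,2\ell_i\}. \tag{6}$$

We will use the following formula. Let $U:\mathbb R^d\to G$ be $C^1$, with $U_i$ depending only on $z_1,\dots,z_i$ and $\partial_iU_i>0$. Then $U$ is injective, and a change of variables gives
$$\mathcal H(U(Z))=\sum_i\mathbb E\ln(\partial_iU_i/\varphi_i). \tag{7}$$

**Step 2: smoothing.** Let $\rho=\sqrt{1-t}$ and let $Pf(z)=\mathbb Ef(\rho z+\sqrt t\,Z)$ be the Ornstein–Uhlenbeck operator. The map $PT$ is smooth and triangular, and it takes values in $G$ by convexity. Integration by parts gives $\partial_iPT_i=\rho P(\varphi_iR_i)>0$.

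Set $\tilde R_i=\partial_iPT_i/\varphi_i$. Jensen's inequality and the identity $\mathbb EPf=\mathbb Ef$ yield
$$\mathbb E\ln\tilde R_i\ge\ln\rho-\ell_i\ge-\ell_i-t. \tag{8}$$

To improve this when $\ell_i$ is small, put
$$\lambda^2=\frac{1-t}{1+t},\qquad \alpha(y)=\frac{\lambda\varphi(\lambda y)}{\varphi(y)}=\lambda e^{(1-\lambda^2)y^2/2}.$$
Completing the square shows that
$$\tilde R_i(z)=\alpha(z_i)\,Q_iR_i(z).$$
Here $Q_i$ is the Markov operator that moves the coordinates other than $i$ as $P$ does, and independently draws coordinate $i$ from $\mathcal N\big(\frac{\rho z_i}{1+t},\frac t{1+t}\big)$.

If $z_i$ has density $\alpha\varphi$, that is, law $\mathcal N(0,\lambda^{-2})$, the new coordinate is standard Gaussian. If $z_i$ is standard Gaussian, the new coordinate is $\mathcal N(0,\omega^2)$ with $\omega^2=(1+t^2)/(1+t)^2$. Therefore
$$\mathbb E[\alpha(Z_i)Q_if]=\mathbb Ef,\qquad \mathbb EQ_if=\mathbb E[g(Z_i)f], \tag{9}$$
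where $g$ is the density of $\mathcal N(0,\omega^2)$ relative to $\mathcal N(0,1)$. Direct computation gives $g\le1/\omega\le1+t$ and
$$\mathbb E(g(Z_i)-1)^2=\big(1-(1-\omega^2)^2\big)^{-1/2}-1\le Ct^2,$$
$$\mathbb E\ln\alpha(Z_i)=\tfrac12(\ln\lambda^2+1-\lambda^2)\ge-Ct^2.$$
By Jensen's inequality, (9) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\ln\tilde R_i&\ge-Ct^2+\mathbb E[g(Z_i)\ln R_i]\\&\ge-Ct^2-\ell_i-Ct\big(\mathbb E(\ln R_i)_+^2\big)^{1/2}-t\,\mathbb E(\ln R_i)_-.\end{aligned}$$
By (6), $\mathbb E(\ln R_i)_-=\ell_i+\mathbb E(\ln R_i)_+\le\ell_i+\sqrt{2\ell_i}$. Using these bounds when $\ell_i\le1$, and (8) when $\ell_i>1$, we obtain
$$\mathbb E\ln\tilde R_i\ge-\ell_i-C(t^2+t\sqrt{\ell_i}).$$
Since $\sum_i\sqrt{\ell_i}\le\sqrt{d\ln n}$, this inequality, (7) and (8) show that $U=PT$ satisfies
$$\mathcal H(U(Z))\ge\ln|G|-C(1+a) \tag{10}$$
in the first case of (2).

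**Step 3: using the known face.** Suppose that $F_k\subseteq G$. Put
$$\eta=d^{-12t},\qquad \beta=\min\{\eta\alpha,1\},\qquad \varepsilon=\int(\eta\alpha-\beta)\varphi.$$
As $\alpha(y)\le e^{ty^2}$, the last integrand vanishes unless $y^2>12\ln d$. As $\lambda^2\ge1/3$, it follows that $\varepsilon\le\mathbb P[Z_1^2>4\ln d]\le d^{-2}$.

The function $\chi(y)=\int_{-\infty}^y(1-\beta)\varphi$ takes values in $[0,1-\eta+\varepsilon]$. Hence
$$U(z)=\frac{\eta\,PT(z)+(\chi(z_1),\dots,\chi(z_{d-k}),0,\dots,0)}{1+\varepsilon}$$
is a convex combination of $PT(z)$ and a point of $F_k$, so it lies in $G$. For $i\le d-k$,
$$(1+\varepsilon)\,\partial_iU_i/\varphi_i\ge\beta(z_i)Q_iR_i+1-\beta(z_i).$$
By concavity, the logarithm of the right side is at least $\beta(z_i)Q_i\ln R_i$. By (9),
$$\mathbb E[\beta(Z_i)Q_i\ln R_i]=-\eta\ell_i-\mathbb E[(\eta\alpha-\beta)(Z_i)\,Q_i\ln R_i].$$
Apply the Cauchy–Schwarz inequality with the weight $0\le\eta\alpha-\beta\le\alpha$. By (9) and (6), the last expectation is at most
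$$\sqrt\varepsilon\,\big(\mathbb E[\alpha(Z_i)\,Q_i((\ln R_i)_+^2)]\big)^{1/2}\le\sqrt\varepsilon.$$

For $i>d-k$, we have $(1+\varepsilon)\partial_iU_i/\varphi_i=\eta\tilde R_i$, and we use (8). Summing over $i$ gives
$$\mathcal H(U(Z))\ge\ln|G|-d\varepsilon-d\sqrt\varepsilon-kt(1+12\ln d).$$
This proves (10) in the second case of (2). In both cases $U=\theta PT+\Xi$, where the number $\theta\in(0,1]$ and the map $\Xi$ do not depend on $G$.

**Step 4: discretization.** By John's theorem, there are a point $x_0$ and a matrix $L_0$ with $x_0+L_0\mathbb B\subseteq G\subseteq x_0+dL_0\mathbb B$. Their entries are bounded by $1$. Let $s_0$ be the smallest singular value of $L_0$. A slab of width $2ds_0$ meets the cube in volume at most $2d^{3/2}s_0$, so $s_0\ge1/(2d^{3/2}n)$.

Round the entries of $x_0$ and $L_0/2$ to multiples of $1/(8d^3n)$, obtaining $x_1$ and $L$. Both errors have norm at most $s_0/4$. Thus $L_0^{-1}L$ has singular values in $[1/4,3/4]$, and
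$$x_1+L\mathbb B\subseteq G\subseteq x_1+5dL\mathbb B.$$
There are at most $(Cd^3n)^{d^2+d}$ possible pairs $(x_1,L)$.

The map $S=L^{-1}(T-x_1)$ has norm at most $5d$ everywhere. The operator $P$ multiplies Hermite polynomials of degree $j$ by $\rho^j\le e^{-tj/2}$. So $PS$ is within $1/(8d^2)$, in Gaussian $L^2$, of its truncation at degree $K=\lceil2t^{-1}\ln(40d^3)\rceil$.

Polynomial maps of degree at most $K$ form a space of dimension $N\le d(d+1)^K$. Its ball of radius $5d$ has a $1/(8d^2)$-net with at most $(1+80d^3)^N$ elements. Some element $\Pi$ of this net satisfies
$$\mathbb E\|PS-\Pi\|\le1/(4d^2).$$

Let $W$ be uniform in $\mathbb B$ and independent of $Z$. Let $p$ be the density of
$$(1-1/d)\,U(Z)+(x_1+LW)/d.$$
It is supported in $G$. Convolution does not decrease entropy, so
$$\mathcal H(p)\ge\mathcal H(U(Z))+d\ln(1-1/d)\ge\mathcal H(U(Z))-2.$$
Define $q$ in the same way, with $U$ replaced by $\theta(x_1+L\Pi)+\Xi$. The uniform laws on two unit balls whose centers are at distance $r$ are within $1-(1-r)_+^d\le dr$ in total variation. Conditioning on $Z$ therefore gives
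$$\mathrm{TV}(p,q)\le d^2\,\mathbb E\|PS-\Pi\|\le1/4.$$
Finally, $q$ depends only on $(x_1,L,\Pi)$. Counting these triples gives the bound on $\#\mathcal Q$. ∎

### 5.2. Proof of Theorem 2 and Corollary 1

**Lemma 1.** *Let $\mathcal F$ be a finite family of measurable functions $\phi:[0,1]^d\to[0,1]$ with $\int\phi\le v$. Suppose that every $G\in\mathcal C$ with $|G|\ge h$ satisfies $\int_G\phi\ge v/4$ for some $\phi\in\mathcal F$. If $nv\ge C_\sigma(1+\ln\#\mathcal F)$, then $h_n(\mathcal C)\le h$.*

*Proof.* Reject when some statistic $\sum_iY_i\phi(X_i)$ is at least $nv/8$. Let $u=\min\{1/\sigma,1/(16\sigma^2)\}$. Under the null hypothesis,
$$\mathbb Ee^{uY_1\phi(X_1)}\le\int e^{u^2\sigma^2\phi^2/2}\le1+u^2\sigma^2v.$$
The type one error is therefore at most $\#\mathcal F\,e^{-unv/16}$. Under $G$, one of the statistics has mean at least $nv/4$ and variance at most $(1+\sigma^2)nv$. The type two error is therefore at most $64(1+\sigma^2)/(nv)$. □

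Let $|G|\ge h\ge1/n$, and take $p,q$ from Theorem 1, so that $\int p\ln(p|G|)\le A$. Since $y\ln y\ge-1/e$,
$$\int p\,\big(\ln(p|G|)\big)_+\le A+1/e.$$
By Markov's inequality, $p$ gives mass at least $1/2$ to $\{p|G|\le e^{2A+1}\}$. On this set $vp\le1$, where $v=he^{-2A-1}$. Hence
$$\int_G\min\{vq,1\}\ge\int\min\{vp,1\}-v\,\mathrm{TV}(p,q)\ge v/4.$$
Lemma 1 applies to the functions $\min\{vq,1\}$ with $h=C_\sigma e^{2A+1}(1+\ln\#\mathcal Q)/n$. This proves Theorem 2.

For the first bound of Corollary 1, put $y=(d\ln n)^{1/4}$. If $\ln n\le y\ln d$, the bound follows from $h_n\le1$. Otherwise take $\mathcal C=\mathcal K$ and $t=(\ln d)/(3y)\le1/2$. Each of the quantities
$$t\sqrt{d\ln n},\qquad t^2d=\frac{(y\ln d)^2}{9\ln n},\qquad t^{-1}\ln^2d$$
is then at most $3y\ln d$.

For the other two bounds, use $a\le2tk\ln d$, which also holds for $\mathcal K$ with $k=d$. Take $t=1/(2\sqrt k)$ for the second bound. Take $t=\min\{1/2,\ C\ln^2d/\ln\ln n\}$ for the third, where $C$ is the constant of Theorem 2. For the last assertion, take $t=1/d$, so that $a\le1$. ∎

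### 5.3. Proof of Theorem 3

The set $[0,1]^{d-1}\times[0,h]$ contains no design point with probability at least $1-nh$. Thus every test has $\gamma_n\ge1-nh$, which gives the lower bound.

Now let $G\in\mathcal K_1$ with $|G|\ge h$, and let $f(y)$ be the volume of its section at $x_d=y$. The function $f$ is log-concave and $f(0)=1$. If $f(h)\ge1/2$, then $\int_0^hf\ge h/2$. Otherwise $f(y+h)\le f(y)f(h)\le f(y)/2$ for all $y\ge0$, so $\int_0^hf\ge|G|/2\ge h/2$ again. Apply Lemma 1 to the single function $\mathbb 1(x_d\le h)$, with $v=h$. ∎

### 5.4. Proof of Theorem 4

Both bounds follow from one construction. A random convex set is placed in one of $M$ containers, where it looks like an independent thinning with retention probability about $e^{-a}$.

**Lemma 2.** *There is a universal $c_0\in(0,1/4]$ with the following property. Let the noise be $\mathcal N(0,\sigma^2)$, and let $2\le k\le d$, $a\ge1$, $b\ge2$ and $M\in\{1,2,\dots\}$. Put $w=a+\ln\ln(16M)$ and $D=\min\{\sqrt{db},k\}$. If*
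$$b\le c_0k,\qquad aw\le c_0D,\qquad 4Me^{b+2a}\ln(16M)\le n, \tag{11}$$
*then $h_n(\mathcal K_k)\ge c_\sigma e^a\ln(16M)/n$.*

*Proof.* **The container.** Let $m=\lfloor d/2\rfloor$ and $j=\lceil k/2\rceil$. On the cube, define the convex function $V=V_1+V_2$, where
$$V_1(x)=\ln\Big(\frac1m\sum_{i\le m}e^{x_i}\Big),\qquad V_2(x)=\max_{i>d-j}x_i-1.$$
The two terms involve disjoint coordinates. Moreover $V_2\le0$ everywhere, and $V\le0$ on $F_k$.

The function $\Psi(y)=|\{V\le y\}|$ is continuous, and it is log-concave by the Brunn–Minkowski inequality. Put $v_0=\ln(e-1)=0.5413\ldots$ For $X$ uniform in the cube, Hoeffding's inequality bounds each tail of $V_1(X)-v_0$ at distance $u$ by $e^{-2du^2/9}$. Consequently
$$\Psi(v_0+2/\sqrt d)\ge1/2,\qquad \Psi(v_0-u)\le e^{-du^2/18}+e^{-ku/4}.$$
So $\Psi(v)=e^{-b}$ for some $v$ with
$$v_0-6\sqrt{b/d}-8b/k<v<v_0+2/\sqrt d.$$
For small $c_0$ this gives $v\ge0.536$. The convex set $B=\{V\le v\}$ contains $F_k$ and has volume $e^{-b}$.

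The displayed interval has length at most $16b/D$. Between $v$ and its right endpoint, $\ln\Psi$ increases by at least $b-\ln2\ge b/2$. Concavity then gives, for $X$ uniform in $B$,
$$\mathbb P[v-V(X)\ge y]\le e^{-Dy/32},\qquad y\ge0. \tag{12}$$

Call a pair $x,x'$ *good* if $V_1((x+x')/2)\le0.526$. For independent uniform points of the cube, $e^{(x_i+x_i')/2}$ has mean $4(\sqrt e-1)^2<1.69<e^{0.526}$. By Hoeffding's inequality, the pair fails to be good with probability at most $e^{-2c_1d}$, for a universal $c_1>0$. For independent uniform points of $B$, this probability is at most $e^{2b-2c_1d}\le e^{-c_1d}$, if $c_0$ is small.

**The random set.** Let $s=\lceil1000w\rceil$. For $I\in\{1,\dots,m\}^s$, define the convex function
$$f_I(x)=x_{I_1}+\dots+x_{I_s}+sV_2(x)\le s.$$
Take a Poisson process of pairs $(I,r)$, with $r\le s$. Its intensity $\mu$ is the finite measure with density $ae^{-sv}m^{-s}e^r$ relative to counting measure times Lebesgue measure. Let
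$$\Gamma=\{x\in B:\ f_I(x)\le r\text{ for every point }(I,r)\text{ of the process}\}.$$
This is a compact convex set. A point $x\in B$ belongs to $\Gamma$ exactly when the process avoids $E_x=\{(I,r):r<f_I(x)\}$. Summing over $I$ gives $\mu(E_x)=ae^{-s(v-V(x))}$. Hence $\pi(x)=\mathbb P[x\in\Gamma]$ satisfies
$$e^{-a}\le\pi(x)\le e^{-a+as(v-V(x))},\qquad x\in B.$$
For small $c_0$ we have $as\le D/128$. By (12),
$$\int_B\pi^2\le2e^{-2a}|B|. \tag{13}$$

For a good pair, bounding a minimum by an average gives
$$\mu(E_x\cap E_{x'})\le ae^{-sv}m^{-s}\sum_Ie^{(f_I(x)+f_I(x'))/2}\le ae^{s(V_1((x+x')/2)-v)}\le ae^{-s/100}. \tag{14}$$
Put $\delta=ae^{-s/100}+e^{-c_1d}$. Since $2\le w\le c_0d$, we have $\delta\le2e^{-9w}$ for small $c_0$.

All the $f_I$ are nonpositive on $F_k$. Thus $\mathbb P[F_k\not\subseteq\Gamma]\le\mu(r<0)=ae^{-sv}\le\delta$. Next, the covariance of $\mathbb 1(x\in\Gamma)$ and $\mathbb 1(x'\in\Gamma)$ equals
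$$\mathbb P[x,x'\in\Gamma]\big(1-e^{-\mu(E_x\cap E_{x'})}\big).$$
By (14), $|\Gamma|/|B|$ has variance at most $\delta$. Its mean is at least $e^{-a}$. Therefore
$$\mathbb P\big[F_k\subseteq\Gamma,\ |\Gamma|\ge e^{-a}|B|/2\big]\ge1-(1+4e^{2a})\delta. \tag{15}$$

**The random position.** Put $\kappa=e^{1/\sigma^2}-1$ and
$$\nu=\min\{1,1/(2\kappa)\}\,e^{2a}\ln(1+M/4)\le e^{2w}.$$
For $J=0,\dots,M-1$ and $0<\zeta\le1$, let $L_J$ be the linear map that keeps the first $d-2$ coordinates and sends
$$(x_{d-1},x_d)\longmapsto\frac\zeta2\Big(x_{d-1}+x_d,\ \frac{Jx_{d-1}+(J+1)x_d}{M}\Big).$$
These maps send the cube into itself, their images have disjoint interiors, and their determinant is $\zeta^2/(4M)$. They fix $F_k$ pointwise because $k\ge2$. By the last condition in (11), we can choose $\zeta$ so that $n|L_JB|=\nu$.

Let $G=L_J\Gamma$, with $J$ uniform and independent of $\Gamma$. Let $\bar{\mathbb P}$ be the resulting mixture law of the data. Let $\tilde{\mathbb P}$ be the law obtained when, given $J$ and the design, the noiseless labels are instead independent Bernoulli variables with means $\pi_J(X_i)$. Here $\pi_J=\pi\circ L_J^{-1}$ on $L_JB$, and $\pi_J=0$ elsewhere.

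**Comparison with independent labels.** Let $x_1,\dots,x_N\in B$ be pairwise good, and put $\Sigma=\sum_{i\ne l}\mu(E_{x_i}\cap E_{x_l})$. The sets $E_{x_i}\setminus\bigcup_{l\ne i}E_{x_l}$ are disjoint, so the indicators that the process avoids them are independent. They all agree with the labels $\mathbb 1(x_i\in\Gamma)$, except with probability at most $\Sigma$. Their means differ from the $\pi(x_i)$ by at most $\Sigma$ in total. So the label vector is within $2\Sigma$, in total variation, of a vector of independent labels with the same means.

The expected number of ordered pairs of design points in $L_JB$ is at most $\nu^2$. The preimages of such a pair are independent and uniform in $B$. A union bound over the pairs that are not good, together with (14), gives
$$\mathrm{TV}(\bar{\mathbb P},\tilde{\mathbb P})\le2\nu^2\delta. \tag{16}$$

**Comparison with the null hypothesis.** Under $\tilde{\mathbb P}$, given $J$, the observations are i.i.d., each with likelihood ratio
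$$1+\pi_J(x)\big(e^{(2y-1)/(2\sigma^2)}-1\big)$$
relative to the null. The $\pi_J$ have almost disjoint supports. By (13) and the choice of $\nu$,
$$\chi^2(\tilde{\mathbb P},\mathbb P_\emptyset)=\frac1{M^2}\sum_{J,J'}\Big(1+\kappa\int\pi_J\pi_{J'}\Big)^n-1\le\frac{\exp(2\kappa\nu e^{-2a})-1}{M}\le\frac14.$$
Hence $\mathrm{TV}(\tilde{\mathbb P},\mathbb P_\emptyset)\le1/4$.

Set $h=\nu e^{-a}/(2n)$. By (15) and (16), every test satisfies
$$\gamma_n(\tau,\mathcal K_k,h)\ge\frac34-(1+4e^{2a}+2\nu^2)\delta\ge\frac34-14e^{-5w}>\frac12.$$
Since $\ln(1+M/4)\ge c\ln(16M)$, the lemma follows. □

**Proof of (4).** Take $M=\lfloor n^{1/4}\rfloor$. First apply the random position and the $\chi^2$ computation above with $\Gamma=B=[0,1]^d$ and $a=b=0$. Then $\bar{\mathbb P}=\tilde{\mathbb P}$, and we obtain $h_n(\mathcal K_k)\ge c_\sigma(\ln n)/n$ for $n\ge n_0$. We may therefore assume that $\Lambda$ exceeds a large universal constant.

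Take $b=\min\{\frac14\ln n,\ c_0k\}\ge2$ and $a=c\Lambda\ge1$. With $D'=\min\{\sqrt{d\ln n},k\}$, we have
$$D\ge\sqrt{c_0}\,D',\qquad \Lambda^2\le D',\qquad \Lambda\ln\ln n\le\min\{k,\ \sqrt d\,\ln\ln n\}\le D'.$$
Thus $aw\le2cD'\le c_0D$ for small $c$. Also $4Me^{b+2a}\ln(16M)\le4n^{1/2+2c}\ln n\le n$. Lemma 2 gives (4).

**Proof of (5).** Take
$$M=1,\qquad b=2+\frac{\ln^4n}{c_0^2d},\qquad a=\tfrac12\big(\ln n-b-\ln(4\ln16)\big).$$
The last condition in (11) holds with equality. For small $c$ and large $n_0$, the assumption $\ln n\le c\min\{d^{1/3},\sqrt k\}$ gives
$$b\le\tfrac12\ln n\le c_0k,\qquad a\ge1,\qquad aw\le\ln^2n\le c_0D.$$
Lemma 2 yields $h_n(\mathcal K_k)\ge c_\sigma e^{-b/2}/\sqrt n$, which is (5). ∎
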